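\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Extension Theorem\\
for Separably Increasing Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chebotarev proved that a real function on a subset of $\R^k$ has a strictly
increasing extension to $\R^k$ exactly when it is separably increasing, and
he gave an explicit family of extensions. We prove this theorem, including
the whole family, without any division into cases. Each member of the family
is a weighted mean of two nondecreasing functions, and one inequality between
these functions makes the mean strictly increasing. The argument also applies,
with the appropriate form of the condition, to every preordered set that
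carries a strictly increasing real function.
\end{abstract}

\section{Introduction}

Let utilities be assigned to some of the alternatives in $\R^k$. One would
like to evaluate the remaining alternatives so that an improvement in any
criterion raises the utility. Chebotarev (2005) determined when this can be
done and found a formula that does it. To verify the formula, he splits the
space into four regions, proves monotonicity in each of them, and then follows
a line segment across their borders in an auxiliary three-dimensional space.

In this note, we replace the regions and the segment by four immediate
comparisons and one chain of inequalities. The proof uses no earlier result.
The theorem is stated in Section~\ref{main}, related work is discussed in
Section~\ref{context}, and abstract sets are treated in
Section~\ref{abstract}. The proofs are collected in Section~\ref{proofs};
that of the main theorem can be read directly after Section~\ref{main}.
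Continuity is neither assumed nor asserted.

\section{Notation, definitions, and the main theorem}
\label{main}

For $x,y\in\R^k$, write $x\le y$ if $x_i\le y_i$ for all $i$, and $x<y$ if, in
addition, $x\ne y$. A function $g$ on a subset of $\R^k$ is
\emph{nondecreasing} if $x\le y$ implies $g(x)\le g(y)$. It is \emph{strictly
increasing} if, moreover, $x<y$ implies $g(x)<g(y)$.

Fix $P\subseteq\R^k$ and $f_P\colon P\to\R$. A \emph{monotone extension} of
$f_P$ is a strictly increasing function $\R^k\to\R$ that equals $f_P$ on $P$.
For $x\in\R^k$, put
\begin{equation}\label{ab}
\begin{aligned}
a(x)&=\sup\{f_P(y)\mid y\in P,\ y\le x\},\\
b(x)&=\inf\{f_P(z)\mid z\in P,\ x\le z\},
\end{aligned}
\end{equation}
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. By transitivity,
$a$ and $b$ are nondecreasing.

\begin{defn}\label{defsep}
The function $f_P$ is \emph{separably increasing} if
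\begin{equation}\label{sep}
a(x)<b(x')\quad\text{whenever }x<x'.
\end{equation}
Here $x$ and $x'$ range over the whole space, not only over $P$.
\end{defn}

Choose real numbers $\alpha<\beta$ and a strictly increasing function
$u\colon\R^k\to[0,1]$, for instance
$u(x)=\frac12+\frac1\pi\arctan(x_1+\dots+x_k)$. Define, pointwise,
\begin{equation}\label{pq}
\begin{aligned}
p&=\min\{b,\beta\}-(\beta-\alpha),&\qquad \ell&=\max\{a,p\},\\
q&=\max\{a,\alpha\}+(\beta-\alpha),&\qquad r&=\min\{b,q\},
\end{aligned}
\end{equation}
and
\begin{equation}\label{f}
f=(1-u)\,\ell+u\,r.
\end{equation}
This is formula (11) of Chebotarev (2005), with names given to its parts and
with $u$ written for his $u_1$.

\begin{thm}[Chebotarev, 2005, Theorem~5]\label{T}
Let $P\subseteq\R^k$. A function $f_P\colon P\to\R$ has a monotone extension
if and only if it is separably increasing. In that case, \eqref{f} is a
monotone extension of $f_P$ for all real $\alpha<\beta$ and every strictly
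increasing $u\colon\R^k\to[0,1]$.
\end{thm}

The idea of the proof is that the passage from $(a,b)$ to $(\ell,r)$ removes
the infinite values and preserves \eqref{sep}: we have $\ell(x)<r(x')$
whenever $x<x'$. Shifting weight from $\ell(x)$ to $r(x')$ therefore strictly
increases their mean.

\section{The proof in the context of earlier work}
\label{context}

The condition \eqref{sep} and the formula \eqref{f} are due to Chebotarev
(2005). So are two easy parts of the proof below: the necessity of \eqref{sep},
and the observations that \eqref{sep} gives $a<+\infty$ and $b>-\infty$
everywhere and $a=b=f_P$ on $P$. The closest precedent for our last step is
his estimate (21). It concerns two points of the region $b-a\le\beta-\alpha$,
where $f$ is a weighted mean of $a$ and $b$ themselves. He also remarks that
strict monotonicity could be obtained from the formula directly, but he does
not carry this out, preferring to avoid calculations with minima and maxima.

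What we add is the inequality $\ell(x)<r(x')$ and its use to compare any two
points $x<x'$ at once. This dispenses with both piecewise descriptions of $f$
(his Propositions~7 and~8), with the separate checks on the four regions, and
with the argument for crossing their borders. Even the inequality $a\le b$
outside $P$ is not needed.

The theorem was later carried over to preorders by Chebotarev (2023), where
the functions concerned are called \emph{gap-safe increasing}; as I recall, the
proof there keeps the four regions. Strictly monotone extensions were also
studied by H\"usseinov (2010, 2021), in the later paper on order-separable
spaces. I have not been able to consult the texts of these three works and
describe them from memory, so the detailed comparison above is with the 2005
proof only.

A different line of research asks for continuous extensions. It goes back to
Nachbin (1965) for nondecreasing functions. Evren and H\"usseinov (2021) treat
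continuous strictly monotone functions given on compact sets. Their hypotheses
are not available in Theorem~\ref{T}, where $P$ is arbitrary and $f_P$ may be
discontinuous.

\section{Extensions on arbitrary preordered sets}
\label{abstract}

Let $\le$ be a preorder, that is, a reflexive and transitive relation, on a
set $X$. Now $x<y$ means that $x\le y$ holds and $y\le x$ fails. Nondecreasing
functions, strictly increasing functions, monotone extensions, and the
functions \eqref{ab}, \eqref{pq}, and \eqref{f} are defined as before, with
$X$ in place of $\R^k$. In particular, strictly increasing functions are
required to be nondecreasing. Two properties that followed from \eqref{sep} in
$\R^k$ must now be included in the condition.

\begin{defn}\label{defX}
For $P\subseteq X$, a function $f_P\colon P\to\R$ is \emph{separably
increasing} if
\begin{enumerate}
\item[(i)] $f_P$ is nondecreasing;
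\item[(ii)] $a(x)<+\infty$ and $b(x)>-\infty$ for all $x\in X$;
\item[(iii)] \eqref{sep} holds on $X$.
\end{enumerate}
\end{defn}

For a partial order, (i) follows from (iii), as in Step~2 below. Conditions
(ii) and (iii) together say that \eqref{sep} holds after a new least and a new
greatest element are adjoined to $X$. Thus, for partial orders, this is
Definition~13 of Chebotarev (2005), and the next statement contains his
Theorem~14. For the preorder version, see Chebotarev (2023).

\begin{thm}\label{TX}
Let $X$ be a preordered set that carries a strictly increasing real function,
and let $P\subseteq X$. A function $f_P\colon P\to\R$ has a monotone extension
to $X$ if and only if it satisfies Definition~\ref{defX}. In that case,
\eqref{f} is a monotone extension of $f_P$ for all real $\alpha<\beta$ and
every strictly increasing $u\colon X\to[0,1]$.
\end{thm}

One further point concerns indifference. For a strict partial order $<$ on $X$,
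write $x\sim y$ if neither $x<y$ nor $y<x$, and write $x\approx y$ if
$x\sim z\Leftrightarrow y\sim z$ for all $z\in X$. In the terminology of
Chebotarev (2005), a \emph{utility representation} of $<$ is a strictly
increasing real function that is constant on the classes of $\approx$.

The proof of his Theorem~14, though not its statement, asserts that \eqref{f}
is also constant on these classes. This can fail when a class meets both $P$
and its complement. Take $X=\{x,y\}$ with $<$ empty, $P=\{x\}$, $f_P(x)=0$,
$\alpha=0$, $\beta=1$, and $u\equiv\frac12$. Then $x\approx y$, while $f(x)=0$
and $f(y)=\frac12$. The assertion becomes true if $a$ and $b$ are computed
from the relation
\[
x\preccurlyeq y\iff x<y\ \text{ or }\ x\approx y.
\]

\begin{cor}\label{C}
Let $<$ be a strict partial order on $X$ with a utility representation
$u\colon X\to[0,1]$. Let $f_P$ be a utility representation of the restriction
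of $<$ to $P\subseteq X$, and suppose that it satisfies Definition~\ref{defX}
for this partial order. Then, for all real $\alpha<\beta$, formula \eqref{f},
with $\preccurlyeq$ replacing $\le$ in \eqref{ab}, extends $f_P$ to a utility
representation of $<$ on $X$.
\end{cor}

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Theorem~\ref{T}]
If $g$ is a monotone extension of $f_P$, then $a\le g\le b$ by \eqref{ab}.
Hence $x<x'$ implies $a(x)\le g(x)<g(x')\le b(x')$, which is \eqref{sep}.
Conversely, assume \eqref{sep}.

\smallskip\noindent
\emph{Step 1: $f$ is finite.}
Every point of $\R^k$ has points above and below it, so \eqref{sep} gives
$a<+\infty$ and $b>-\infty$. By \eqref{pq}, the functions $p,q,\ell,r$ are then
finite and nondecreasing, and at every point
\begin{equation}\label{three}
a<q,\qquad p<b,\qquad p\le\alpha<\beta\le q.
\end{equation}

\smallskip\noindent
\emph{Step 2: $f$ extends $f_P$.}
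For $y<z$ in $P$, we have $f_P(y)\le a(y)<b(z)\le f_P(z)$. So $f_P$ is
nondecreasing, and therefore $a=b=f_P$ on $P$. There \eqref{three} gives
$p<f_P<q$, whence $\ell=r=f=f_P$ on $P$.

\smallskip\noindent
\emph{Step 3: $f$ is strictly increasing.}
Let $x<x'$. Denote values at $x$ by plain letters and values at $x'$ by primed
letters. By \eqref{sep} and \eqref{three},
\[
a<b',\qquad a<q\le q',\qquad p<b\le b',\qquad p<q\le q'.
\]
Thus $\ell=\max\{a,p\}<\min\{b',q'\}=r'$. Since $r\le r'$, $\ell\le\ell'$, and
$0\le u<u'\le1$, we conclude that
\[
f(x)\le(1-u)\,\ell+u\,r'<(1-u')\,\ell+u'\,r'\le f(x').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TX}]
A monotone extension $g$ is nondecreasing, which gives (i). It satisfies
$a\le g\le b$, which gives (ii) and, as above, (iii).

Conversely, assume (i)--(iii). An admissible $u$ exists: take
$\frac12+\frac1\pi\arctan v$, where $v$ is strictly increasing on $X$. For any
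admissible $u$, Steps~1--3 apply as written, except that the first sentence of
Step~1 is replaced by (ii) and the first sentence of Step~2 by (i). Finally, if
$x\le x'$ and $x'\le x$, then each of $a$, $b$, and $u$ has equal values at $x$
and $x'$, so $f(x)=f(x')$. Hence $f$ is also nondecreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C}]
We first check the standard fact (Fishburn, 1970) that $\approx$-equivalent
points have the same points above them and the same points below them. Let
$x\approx y$. Since $x\sim x$, we have $y\sim x$. If $x<z$, then $y\sim z$
fails, and $z<y$ would give $x<y$; hence $y<z$. The case $z<x$ is dual. It
follows that $\preccurlyeq$ is a preorder with strict part $<$. Its strictly
increasing real functions are exactly the utility representations of $<$.

By Theorem~\ref{TX}, it remains to verify (i)--(iii) for $\preccurlyeq$. Points
of $P$ that are $\approx$-equivalent in $X$ are also equivalent for the order
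restricted to $P$, so $f_P$ has equal values at them. As $f_P$ is strictly
increasing for $<$, this gives (i). For $x\in X$, let $\bar x$ be a point of
$P$ equivalent to $x$ if there is one, and let $\bar x=x$ otherwise. The values
\eqref{ab} computed at $x$ from $\preccurlyeq$ then equal the original values
$a(\bar x)$ and $b(\bar x)$. Since $x<y$ implies $\bar x<\bar y$, conditions
(ii) and (iii) pass from the partial order to $\preccurlyeq$.
\end{proof}

\section*{References}

\begin{description}
\item[] Chebotarev, P., 2005, Extending utility representations of partial
orders, arXiv:math/0508199.

\item[] Chebotarev, P., 2023, Updating utility functions on preordered sets,
Mathematics 11, 4688.

\item[] Evren, \"O. and F. H\"usseinov, 2021, Extension of monotonic functions
and representation of preferences, Mathematics of Operations Research 46,
1430--1451.

\item[] Fishburn, P.C., 1970, Utility Theory for Decision Making (Wiley, New
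York).

\item[] H\"usseinov, F., 2010, Monotonic extension, Working Paper 1004,
Department of Economics, Bilkent University.

\item[] H\"usseinov, F., 2021, Extension of strictly monotonic functions in
order-separable spaces, Linear and Nonlinear Analysis 7, 9--18.

\item[] Nachbin, L., 1965, Topology and Order (Van Nostrand, Princeton).
\end{description}

\end{document}
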